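# Stein's Paradox for the Reparameterization Trick with Gaussian Variance-mean Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein's lemma yields several unbiased estimators for the gradient of an expectation. Existing variance comparisons either restrict the integrand or tune the estimator to it. In this work, we ask which of these estimators are admissible, that is, cannot be improved for all integrands at once by an unbiased linear estimator that queries one point. For Gaussian distributions, Bonnet's and Price's estimators are always admissible. The first-order estimator of the covariance gradient shows Stein's paradox: it is admissible in dimensions one and two, and inadmissible in every higher dimension unless the covariance is a multiple of the identity. The proof rests on an exact formula for the best uniform improvement. The same formula shows that Price's estimator is inadmissible for Student's t and normal inverse Gaussian distributions in every dimension above one. For Student's t, we also give an improved estimator in closed form for a range of parameters.

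## 1. Introduction

Let $q=\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$, let $x=\Sigma^{-1}(z-\mu)$, and write $a\odot b=\frac12(ab^T+ba^T)$. Stein's lemma gives three unbiased estimators of $\nabla_\Sigma\mathbb E_q[h(z)]$:

$$G_0h=\tfrac12(xx^T-\Sigma^{-1})h(z),\qquad G_1h=\tfrac12\,x\odot\nabla h(z),\qquad G_2h=\tfrac12\nabla^2h(z).$$

These are the score-function estimator, the first-order or reparameterization estimator, and Price's estimator. We have symmetrized $G_1$, which can only lower its variance. Lin, Khan and Schmidt (2019) derive these identities under weak assumptions and extend them to Gaussian variance-mean mixtures. They recommend the second-order identity for its empirically lower variance.

The user of these estimators knows $q$, and the unknown is $h$. This suggests a decision-theoretic question: can any of them be improved for *every* $h$ simultaneously?

In this work, we show that $G_0$ and $G_2$ cannot. The estimator $G_1$ cannot either if $d\le2$ or $\Sigma\propto I$. In all other cases, there are a constant $\kappa<1$ and an unbiased estimator, using one evaluation of $\nabla h$, whose variance is at most $\kappa$ times that of $G_1$ for every $h$. We also treat the four mixtures of Lin et al. (2019) and the implicit reparameterization trick. The table gives the exact conditions for admissibility, with the mixture weights marginalized as in Section 7.1.

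| Distribution | Bonnet, $\mu$ | Bonnet, $\alpha$ | First-order, $\Sigma$ | Price, $\Sigma$ |
|---|---|---|---|---|
| Gaussian | always | – | $d\le2$ or $\Sigma\propto I$ | always |
| Student's t (finite variance) | always | – | $d\le2$ or $\Sigma\propto I$ | $d=1$ |
| Skew Gaussian | always | always | never† | always |
| Exponentially modified Gaussian | always | always | never† | always |
| Normal inverse Gaussian | always | $d=1$ | never† | $d=1$ |

† Here $\alpha\ne0$. The estimator then involves the mixing variable, so conditioning on $z$ improves it. We do not classify the conditioned version.

## 2. Related Works

Stein (1956) found that the usual estimator of a Gaussian mean becomes inadmissible in dimension three, and Brown (1971) tied this to the transience of diffusions. Our threshold has a different source: from dimension three on, any two vectors have a common normal. Ermakov (1967) and Granovskii (1974) study admissibility for random quadrature formulas.

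The closest works describe families of unbiased gradient estimators. Jankowiak and Obermeyer (2018) identify pathwise estimators with solutions of a transport equation and select the optimal-transport solution. Jankowiak and Karaletsos (2019) add divergence-free fields that are tuned to $h$. Parmas and Sugiyama (2021) parameterize the single-sample estimators that are linear in $(h,\nabla h)$ by a flow field and a sampling density. Our improved estimators belong to their class. To our knowledge, it has not been determined when that class contains a uniform improvement.

Xu et al. (2019), Domke (2019) and Kim et al. (2026) analyze these estimators for quadratic, smooth, or smooth and strongly convex integrands. Sklaviadis et al. (2026) use the weighted Price identity for Student's t. Its weight defines a Stein kernel, and such kernels are known to be non-unique (Mijoule et al., 2021).

We borrow three classical ideas: Hahn–Banach duality for minimal flows, the admissibility of unique Bayes rules, and the parallelogram argument of Jordan and von Neumann (1935).

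## 3. Estimators and Assumptions

Let $\mathcal E$ be a finite-dimensional Euclidean space and let $\mathcal D=C_c^\infty(\mathbb R^d)$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. The variance of $X$ is $\mathbb E|X-\mathbb EX|^2$.

**Definition 1.** An *estimator* of order at most $k$ has the form $Gh=\sum_{|\gamma|\le k}a_\gamma\,\partial^\gamma h(z)$. The point $z$ and the coefficients $a_\gamma\in\mathcal E$ may have any joint law that does not depend on $h$, provided $\mathbb E[|a_\gamma|^2;|z|\le R]<\infty$ for all $R$.

This allows importance sampling, auxiliary randomness, and linear control variates built from derivatives of any finite order.

**Definition 2.** An estimator $G'$ is a *$c$-competitor* of $G$ if

$$\mathbb E\,G'h=\mathbb E\,Gh\quad\text{and}\quad\mathbb E|G'h|^2\le c\,\mathbb E|Gh|^2\qquad\text{for all }h\in\mathcal D.$$

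We call $G$ *admissible* if no 1-competitor achieves strict inequality for some $h$. We write $\kappa(G)$ for the infimum of the $c$ for which a $c$-competitor exists.

If $c<1$, a $c$-competitor has at most $c$ times the variance of $G$, and this passes to averages of independent copies. Hence $\kappa(G)<1$ implies that a nonzero $G$ is inadmissible.

Most of our estimators have the form $Gh=A(z)\nabla^kh(z)$, where $A(z)$ is a linear map. We use the growth condition

$$\mathbb E\big[\|A(z)\|^2/(1+|z|^2)\big]<\infty.\tag{1}$$

**Definition 3.** The estimator $Gh=A(z)\nabla h(z)$ is *regular* if the following hold.

- The point $z$ has a density $q$ with a positive lower bound on each compact set.
- The map $A$ is continuous and satisfies (1).
- Either $A(z)$ is injective on $\Omega=\mathbb R^d$, or it is injective on $\Omega=\mathbb R^d\setminus\{\mu\}$ and $\|A(z)\|=O(|z-\mu|)$ near $\mu$.

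The results extend beyond $\mathcal D$. Each admissibility proof shows that $G$ is its own only 1-competitor. Each improvement of a regular estimator remains valid for all locally Lipschitz $h$ with $\mathbb E|Gh|^2<\infty$, by Lemma 4 in Appendix A.

## 4. Potentials and the Best Uniform Improvement

All of our improvements use the following construction.

**Lemma 1 (Reweighting).** *Let $z\sim q$, and let the coefficients of $G$ be functions of $z$. Let $C(z):\mathcal E\to\mathcal E$ be linear maps with $\mathbb E[C\,Gh]=\mathbb E[Gh]$ for all $h\in\mathcal D$, and suppose $c=\mathbb E\|C\|^2\in(0,\infty)$. Sample from $q\|C\|^2/c$ and return $c\|C\|^{-2}C\,Gh$. This is a $c$-competitor of $G$.*

Indeed, the new mean is $\mathbb E_q[C\,Gh]$, and the new second moment is $c\,\mathbb E_q[|C\,Gh|^2/\|C\|^2]\le c\,\mathbb E_q|Gh|^2$.

Now let $G$ be regular. For $\Phi:\Omega\to\mathcal E$ with Jacobian $D\Phi$, put $T_\Phi=A\,D\Phi^T$. This is the square matrix whose columns are the estimates $G\Phi_i$.

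**Definition 4.** A *potential* is a locally Lipschitz map $\Phi:\Omega\to\mathcal E$ such that $D\Phi=AM$ almost everywhere, for a field $M$ of symmetric positive semidefinite $d\times d$ matrices. Its *trace* is $\tau=\operatorname{tr}(AMA^T)=\operatorname{tr}T_\Phi$.

**Theorem 1 (Admissibility Criterion).** *Let $G$ be regular.*

*(a) We have*
$$\kappa(G)=\sup_{0\ne\Phi\in C_c^\infty(\mathbb R^d;\mathcal E)}\frac{(\mathbb E\operatorname{tr}T_\Phi)^2}{\mathbb E\|T_\Phi\|_*^2}.\tag{2}$$
*If $\kappa(G)>0$, it is attained by the construction of Lemma 1.*

*(b) $\kappa(G)=1$ if and only if some potential has $\tau=1$ almost everywhere.*

*(c) Suppose some potential has $M\succ0$ almost everywhere and $\mathbb E\tau<\infty$. Then $G$ is admissible if and only if $\kappa(G)=1$.*

The proof is given in Appendix A.2.

## 5. Admissibility for Gaussian Distributions

We begin with the estimators that cannot be improved.

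**Theorem 2 (Bonnet's and Price's Estimators).** *For every law of $z$, the estimators $\nabla h(z)$ and $G_2h$ are admissible. For Gaussian $z$, so are $G_0h$ and the pair $(\nabla h,G_2h)$.*

The proof is given in Appendix B.1. The next theorem is our main result. It covers all positive continuous densities, and the Gaussian case is $B=\Sigma^{-1}$.

**Theorem 3 (Stein's Paradox).** *Let $q$ have a positive lower bound on each compact set. Let $B\succ0$, $x=B(z-\mu)$ and $G_1h=\frac12x\odot\nabla h(z)$. Then $G_1$ is admissible if and only if $d\le2$ or $B$ is a multiple of the identity. In every other case, $\kappa(G_1)<1$.*

The key idea is to list all potentials. For $d\ge3$, each one equals $\phi(x^TB^{-1}x)\,xx^T$ up to a constant, and such a potential can have trace one only if $B\propto I$. For $d=2$, there are further potentials that depend on an angle, and one of them always has trace one. The proof is given in Appendix B.2.

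The theorem also covers the reparameterization $z=\mu+S\epsilon$ with $S\succ0$, whose gradient estimator for $S$ is $\epsilon\odot\nabla h$.

An improvement must change both the sampling law and the form of the estimator. With the sampling law fixed, the last step of Appendix A.2 shows that no improvement exists. With importance sampling alone, from a density $p$, Lemma 2 forces $q^2/p\le q$ and hence $p=q$.

The best competitor minimizes $\mathbb E\|C\|^2$ under the linear constraint of Lemma 1. We do not have it in closed form, and we do not claim that the Gaussian gain is large.

When the mean and covariance gradients are estimated together, the threshold drops to two and isotropy no longer helps.

**Theorem 4 (Joint Estimation).** *In the setting of Theorem 3, the pair $(\nabla h,G_1h)$ is admissible if $d=1$. It has $\kappa<1$ if $d\ge2$.*

Thus, for the standard Gaussian in the plane, two admissible estimators form an inadmissible pair. The proof is given in Appendix B.3.

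## 6. Admissibility for Univariate Distributions

On the line, unbiasedness leaves no room for improvement.

**Theorem 5 (Univariate Estimators).** *Let $d=1$, $k\in\{1,2\}$ and $Gh=a(z)h^{(k)}(z)$. If $a(z)\ne0$ almost surely and $a$ satisfies (1), then $G$ is admissible.*

Under these conditions, the theorem applies to the implicit reparameterization trick for a continuous exponential family. The proof is given in Appendix C.

## 7. Admissibility for Exponential-family Mixtures

### 7.1 Gaussian Variance-mean Mixtures

Let $z\mid w\sim\mathcal N(\mu+u(w)\alpha,\,v(w)\Sigma)$. Lin et al. (2019, Theorems 6 and 7) show that

$$\nabla_\mu\mathbb E h=\mathbb E[\nabla h],\qquad\nabla_\alpha\mathbb Eh=\mathbb E[u(w)\nabla h],$$
$$\nabla_\Sigma\mathbb Eh=\tfrac12\mathbb E[v(w)\nabla^2h]=\tfrac12\mathbb E\big[\Sigma^{-1}(z-\mu-u(w)\alpha)\odot\nabla h\big].$$

Conditioning on $z$ never increases the variance. We therefore study $U\nabla h$ and $\frac12V\nabla^2h$, where $U(z)=\mathbb E[u(w)\mid z]$ and $V(z)=\mathbb E[v(w)\mid z]$. When $\alpha=0$, the first-order estimator is covered by Theorem 3.

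**Theorem 6 (Weighted Estimators).** *Let $q$ have a positive lower bound on each compact set. Let $W>0$ be continuous, satisfy (1), and have $\mathbb EW<\infty$. Then $W\nabla h$ is admissible if and only if $1/W$ is the distributional Laplacian of a convex function on $\mathbb R^d$. If it is not, then*
$$\kappa(\tfrac12W\nabla^2)\le\kappa(W\nabla)<1.$$

**Corollary 6.1.** *The condition of Theorem 6 holds if $W$ depends on only one linear function of $z$. It fails if*
$$m(r)=r^{1-d}\int_{|z-\mu|\le r}\frac{dz}{W(z)}$$
*is not nondecreasing.*

The proofs are given in Appendix D.1. The first three examples are verified in Appendix D.2.

**Example 6.1.** For the skew Gaussian and the exponentially modified Gaussian, both weighted estimators are admissible in every dimension.

**Example 6.2.** For Student's t with $\nu>2$ degrees of freedom, $\frac12V\nabla^2h$ is admissible if and only if $d=1$.

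**Example 6.3.** For the normal inverse Gaussian, each weighted estimator is admissible if and only if $d=1$.

**Example 6.4 (A Closed-form Improvement).** Consider Student's t with $\mu=0$, $\Sigma=I$, $d\ge2$ and $\nu>0$, so that $V=(\nu+|z|^2)/(\nu+d-2)$. Draw $\theta$ uniformly on the unit sphere, and independently draw $b\sim\mathrm{Beta}(d/2+2,\nu/2)$. Set $z=\sqrt{\nu b/(1-b)}\,\theta$ and $\Pi=I-\theta\theta^T$, and return

$$\frac{c\,(d-1)V(z)^2}{4|z|^2}\big(\Pi\,\nabla^2h(z)+\nabla^2h(z)\,\Pi\big),\qquad c=\Big(\frac{\nu+d-2}{d-1}\Big)^2\frac{d(d+2)}{(\nu+d)(\nu+d+2)}.\tag{3}$$

Appendix D.3 shows that this is a $c$-competitor of $\frac12V\nabla^2h$. For fixed $\nu$, we have $c=1-2/d+O(d^{-2})$. For $\nu=3$ and $d=10$, we have $c<0.92$. For the bivariate Cauchy distribution, $c=8/15$. For $d=2$, we have $c\to0$ as $\nu\to0$, so the uniform gain can be arbitrarily large.

### 7.2 Continuous Exponential-family Mixtures

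The multivariate implicit reparameterization trick (Figurnov et al., 2018; Lin et al., 2019, Theorem 8) differentiates successive conditional distribution functions. Its coefficient of $\partial_jh$ therefore depends only on $z_1,\dots,z_j$.

**Theorem 7 (Implicit Reparameterization Trick).** *Let $Gh=\sum_jf_j(z_1,\dots,z_j)\,\partial_jh(z)$, where $z$ has any law. If $\mathbb E|f_j|^2<\infty$ for all $j$ and $f_1\ne0$ almost surely, then $G$ is admissible.*

In particular, the Cholesky reparameterization of a Gaussian is admissible in every dimension, unlike the symmetric one. The proof is given in Appendix E.

## Appendix A. The Admissibility Criterion

Fix $\chi\in\mathcal D$ with $0\le\chi\le1$, equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge2$. Put $\chi_R(z)=\chi(z/R)$. We write $z'$, $a'$ and $A'$ for the point and coefficients of a competitor, and $A^+$ for the pseudoinverse of $A$.

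### A.1 Three Lemmas

**Lemma 2 (Localization).** *Let $G$ have order at most $k$, and put $\sigma(\xi)=\sum_{|\gamma|=k}a_\gamma\xi^\gamma$. Every $c$-competitor has order at most $k$ and satisfies*
$$\mathbb E[|\sigma'(\xi)|^2\varphi(z')]\le c\,\mathbb E[|\sigma(\xi)|^2\varphi(z)]\tag{4}$$
*for all $\xi\in\mathbb R^d$ and all Borel $\varphi\ge0$.*

*If $Gh=A(z)\nabla^kh(z)$ with $k\in\{1,2\}$ and (1) holds, then $G'h=A'\nabla^kh(z')$ for a random linear map $A'$. If moreover $k=1$, then every Borel field $M\succeq0$ satisfies*
$$\mathbb E\operatorname{tr}(A'M(z')A'^T)\le c\,\mathbb E\operatorname{tr}(A(z)M(z)A(z)^T).\tag{5}$$

**Proof.** The second-moment inequality extends to complex $h$ by adding real and imaginary parts. Take $h=g(z)e^{it\xi\cdot z}$ with $g\in\mathcal D$, and let $t\to\infty$. If $G'$ had order $k'>k$, dividing by $t^{2k'}$ would show that its top coefficients vanish almost surely. Dividing by $t^{2k}$ then gives (4) for $\varphi=g^2$. This is an inequality between Radon measures, so it holds for all Borel $\varphi\ge0$.

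Next, let $P$ be a polynomial of degree less than $k$. For $R\ge1$, we have $|\nabla^k(\chi_RP)|\le\text{const}\cdot 1_{|z|\ge R}/(1+|z|)$. By (1), $\mathbb E|G(\chi_RP)|^2\to0$. Fatou's lemma gives $G'P=0$ almost surely, so $G'$ has no terms of order below $k$.

For $k=1$, (4) says that the matrix measure $c\,\mathbb E[A^TA;z\in\cdot\,]-\mathbb E[A'^TA';z'\in\cdot\,]$ is positive semidefinite. Integrating $M1_{\{|z|+\|M\|\le n\}}$ against it and letting $n\to\infty$ gives (5). $\square$

**Lemma 3 (Equality).** *Let $a(z)\ne0$ almost surely, and suppose $\mathbb E[|a'|^2\varphi(z')]\le\mathbb E[|a(z)|^2\varphi(z)]$ for all Borel $\varphi\ge0$. Suppose the Radon measures $\mathbb E[a';z'\in\cdot\,]$ and $\mathbb E[a(z);z\in\cdot\,]$ agree. Then $a'=a(z')$ almost surely, and $z'$ has the law of $z$. If the measures are finite and $a$ depends only on $z_1$, it suffices that their first marginals agree.*

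**Proof.** Put $g=a/|a|^2$, $X=|g(z')|\,a'$ and $e=g(z')/|g(z')|$, all taken to be zero where $a=0$. Then $\mathbb E|X|^2\le1$. Integrating truncations of $g$ against both measures and using dominated convergence gives $\mathbb E\langle X,e\rangle=1$. Hence
$$\mathbb E|X-e|^2\le\Pr(a(z')\ne0)-1\le0.$$
So $a(z')\ne0$ and $a'=a(z')$ almost surely. Taking $\varphi=1_F|g|^2$ gives $\Pr(z'\in F)\le\Pr(z\in F)$ for every Borel $F$. The two probability laws therefore agree. $\square$

**Lemma 4 (Approximation).** *Let $G$ be regular and $s\in\{1,2\}$. If $h$ is locally Lipschitz on $\Omega$ and $\mathbb E|A\nabla h|^s<\infty$, there are $h_n\in\mathcal D$ with $\mathbb E|A\nabla(h_n-h)|^s\to0$. For $s=2$, both conditions defining a $c$-competitor extend to $h$.*

**Proof.** By truncating the values of $h$ and using dominated convergence, we may assume that $h$ is bounded. Multiplying by $\chi_R$ adds the term $hA\nabla\chi_R$, which tends to zero in $L^2(q)$ by (1).

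If $\Omega$ omits $\mu$, multiply also by $1-\chi(R(z-\mu))$. The added term is uniformly bounded, because $\|A\|=O(|z-\mu|)$, and it tends to zero almost everywhere.

We are left with a compactly supported Lipschitz function. The gradients of its mollifications converge boundedly almost everywhere. The last claim follows from (5) with $M=\xi\xi^T$, where $\xi=\nabla(h_n-h)$. $\square$

### A.2 Proof of Theorem 1

**(a)** Let $\lambda$ be the supremum in (2), and let $G'$ be a $c$-competitor. Fix $\Phi$, and put $Y=D\Phi^T$, $T=AY$ and $S=(T^TT)^{1/2}$.

Since $AY(I-S^+S)=0$, (5) gives $A'Y(I-S^+S)=0$ almost surely at $z'$. Set $M=\|T\|_*\,YS^+Y^T$. By the Cauchy–Schwarz inequality, at $z'$,
$$(\operatorname{tr}A'Y)^2\le|A'Y(S^+)^{1/2}|^2\,|S^{1/2}|^2=\operatorname{tr}(A'MA'^T).$$
Also $\operatorname{tr}(AMA^T)=\|T\|_*^2$. Unbiasedness and (5) now give
$$(\mathbb E\operatorname{tr}T)^2=(\mathbb E\operatorname{tr}A'Y(z'))^2\le c\,\mathbb E\|T\|_*^2.$$
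Thus $\lambda\le\kappa(G)$.

Conversely, the functional $T_\Phi\mapsto\mathbb E\operatorname{tr}T_\Phi$ has norm $\sqrt\lambda$ on a subspace of $L^2(q;\|\cdot\|_*)$. The dual of this space is $L^2(q;\|\cdot\|)$. By the Hahn–Banach theorem, there is a field $C$ with $\mathbb E\|C\|^2=\lambda$ and $\mathbb E\operatorname{tr}(CT_\Phi)=\mathbb E\operatorname{tr}T_\Phi$ for all $\Phi$.

Taking $\Phi=he$ with $e\in\mathcal E$ gives $\mathbb E[C\,Gh]=\mathbb E[Gh]$. Lemma 1 then gives a $\lambda$-competitor. If $\lambda=0$, the zero estimator is one.

**(b)** If a potential has $\tau=1$, then $T_\Phi=AMA^T$ has trace and nuclear norm equal to one. Lemma 4 and (2) give $\kappa(G)=1$.

Conversely, suppose $\kappa(G)=1$. Choose $\Phi_n$ with $\mathbb E\|T_{\Phi_n}\|_*^2=1$ and $\mathbb E\operatorname{tr}T_{\Phi_n}\to1$. Along a subsequence, $T_{\Phi_n}$ converges weakly in $L^2(q)$ to some $T$. Then
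$$1=\mathbb E\operatorname{tr}T\le\mathbb E\|T\|_*\le(\mathbb E\|T\|_*^2)^{1/2}\le1.$$
Hence $\operatorname{tr}T=\|T\|_*=1$ almost everywhere, which forces $T$ to be symmetric and positive semidefinite. The relation $AA^+T=T$ also passes to the limit.

On compact subsets of $\Omega$, $A^+$ is bounded and $q$ is bounded below. Therefore $D\Phi_n^T=A^+T_{\Phi_n}$ converges weakly to $A^+T$ in $L^2_{\rm loc}(\Omega)$. Subtract constants from $\Phi_n$ on each component of $\Omega$. The Poincaré inequality then yields $\Phi\in H^1_{\rm loc}(\Omega)$ with $D\Phi^T=A^+T$.

This $\Phi$ is locally Lipschitz, because $T$ is bounded. With $M=A^+T(A^+)^T\succeq0$, we have $D\Phi=AM$ and $AMA^T=T$. So $\tau=1$.

**(c)** Only the implication from $\kappa(G)=1$ needs proof. Let $G'$ be a 1-competitor. Consider any potential with $\mathbb E\tau<\infty$ on whose components $G'$ is unbiased. Then $\mathbb E\operatorname{tr}(A'MA^T)=\mathbb E\tau(z)$, with $A$ and $M$ evaluated at $z'$. Expanding the square and using (5) gives
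$$0\le\mathbb E\operatorname{tr}\big[(A'-A)M(A'-A)^T\big]\le\mathbb E\tau(z')-\mathbb E\tau(z).\tag{6}$$

First take the potential from (b). Set $M=0$ on its exceptional null set, so that $\tau\le1$ everywhere. Lemma 4 with $s=2$ justifies (6). It follows that $\tau(z')=1$ and $A'M^{1/2}=AM^{1/2}$ almost surely. Applying (5) to $1_FM$ gives $\Pr(z'\in F)\le\Pr(z\in F)$ for every Borel $F$. Hence $z'\sim q$.

Now (5) says that $\mathbb E[A'^TA'\mid z']\preceq A^TA$. By Jensen's inequality, $\mathbb E|A'\xi(z')|\le\mathbb E|A\xi(z)|$ for every Borel field $\xi$. Lemma 4 with $s=1$ therefore justifies (6) for the potential with $M\succ0$. The right side of (6) is zero, so $A'=A(z')$ almost surely. $\square$

## Appendix B. Admissibility for Gaussian Distributions

### B.1 Proof of Theorem 2

Let $G$ be $\nabla h$ or $G_2$, of order $k$, and let $G'$ be a 1-competitor. For a polynomial $P$ of degree at most $k$, we have $G(\chi_RP)\to GP$ boundedly. So $G'(\chi_RP)$ is Cauchy in $L^2$, and its almost sure limit is $G'P$. Both competitor conditions thus hold for $P$.

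Since $GP$ is constant, $G'P$ equals the same constant almost surely. By Lemma 2, $G'$ has order at most $k$, so it has the same coefficients as $G$. By unbiasedness, the laws of $z$ and $z'$ differ by a finite measure whose $k$-th derivatives all vanish. Such a measure has a polynomial density, and is therefore zero.

For the pair, the same extension to quadratic polynomials holds because $\mathbb E|z|^2<\infty$. Polynomials of degree at most one identify the coefficients of orders zero and one as above. Taking $P=(\xi\cdot z)^2/2$ shows that the matrix component of $\sigma'(\xi)$ has mean $\frac12\xi\xi^T$. By (4), $\mathbb E|\sigma'(\xi)|^2\le|\frac12\xi\xi^T|^2$. So $\sigma'(\xi)=(0,\frac12\xi\xi^T)$ almost surely. The coefficients agree, and the laws agree as before.

For $G_0$, Lemma 2 shows that a 1-competitor has order zero. Unbiasedness and (4) are then the hypotheses of Lemma 3. $\square$

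### B.2 Proof of Theorem 3

Take $\mu=0$ and drop the factor $\frac12$. Then $A\xi=x\odot\xi$ and $A^TA=\frac12(|x|^2I+xx^T)$. The estimator is regular with $\Omega=\mathbb R^d\setminus\{0\}$.

Put $\rho=z^TBz=x^TB^{-1}x$. For $\Phi=\phi(\rho)xx^T$, differentiation gives $D\Phi=AM$, where
$$M=2\phi B+2\phi'xx^T,\qquad\tau=\phi\;x^T\big(B+(\operatorname{tr}B)I\big)x+2\phi'|x|^4.\tag{7}$$

The choice $\phi=1/(1+\rho)$ gives $M=2\phi\,(B-xx^T/(1+\rho))\succ0$ and a bounded $\tau$. By Theorem 1, it remains to decide when a potential with $\tau=1$ exists.

**The case $d=1$.** Take $\Phi=B^{-1}\log|z|$ and $M=x^{-2}$.

**The case $B=bI$ with $d\ge2$.** Take $\phi=1/((d-1)b^2\rho)$ in (7). Then $M=2\phi\,(B-xx^T/\rho)\succeq0$ and $\tau=1$.

**The case $d=2$.** Write $B^{1/2}z=r\theta(t)$ with $\theta(t)=(\cos t,\sin t)$. Then $x=rB^{1/2}\theta$ and $\nabla t=B^{1/2}\dot\theta/r$. So
$$A\nabla t=K(t):=B^{1/2}(\theta\odot\dot\theta)B^{1/2}\ne0.$$
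Since $K(t+\pi/2)=-K(t)$, the function
$$\Phi=\int_0^t\frac{K(s)}{|K(s)|^2}\,ds$$
is periodic in $t$, and hence well defined on $\Omega$. It is a potential with $M=\nabla t\,\nabla t^T/|K|^2$, and its trace is $|A\nabla t|^2/|K|^2=1$.

**The case $d\ge3$.** Let $\Phi$ be a potential with $\tau=1$. We show in four steps that $B\propto I$. Note that $M=A^+D\Phi$ is locally bounded on $\Omega$.

*Step 1.* For a fixed vector $a\ne0$,
$$\nabla(a^T\Phi a)=(a\cdot x)\,Ma\quad\text{almost everywhere}.$$
Take a small ball around a point of $H_a=\{z\ne0:a\cdot x=0\}$. On the convex part of this ball where $|a\cdot x|<\varepsilon$, the function $a^T\Phi a$ has Lipschitz constant $O(\varepsilon)$. Letting $\varepsilon\to0$ shows that it is locally constant on $H_a$. Since $d\ge3$, the set $H_a$ is connected. Call the constant value $N(a)$, and set $N(0)=0$.

*Step 2.* Given any $a_1,a_2$, we can choose $z\ne0$ with $x$ orthogonal to both, again because $d\ge3$. On their span, $N(a)=a^T\Phi(z)a$. So $N$ is a quadratic form on every plane through the origin.

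In particular, $N$ satisfies the parallelogram law, which makes its polarization additive in each argument (Jordan and von Neumann, 1935). The polarization is also homogeneous, since it is bilinear on each plane. Hence $N(a)=a^TK_0a$ for a constant symmetric matrix $K_0$. Subtracting $K_0$ from $\Phi$, we may assume that the quadratic form $\Phi(z)$ vanishes on $x^\perp$.

*Step 3.* It follows that $\Phi=x\odot g$, where $g=A^+\Phi$ is locally Lipschitz. Differentiating in a direction $\xi$ gives
$$B\xi\odot g+x\odot(Dg\,\xi)=x\odot M\xi.$$
Multiply on the left and right by the projection $\Pi$ onto $x^\perp$. This gives $\Pi B\xi\odot\Pi g=0$ for all $\xi$, so $\Pi g=0$.

Thus $\Phi=\phi(z)xx^T$ with $\phi$ locally Lipschitz, and $M=2\phi B+x\nabla\phi^T$. Since $M$ is symmetric, $\nabla\phi$ is parallel to $x=\frac12\nabla\rho$ almost everywhere. In polar coordinates for $B^{1/2}z$, the angular derivatives of $\phi$ therefore vanish. So $\phi$ is a function of $\rho$, and (7) applies.

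*Step 4.* For almost every $\rho_0$, the expression for $\tau$ in (7) equals one on the whole ellipsoid $\rho=\rho_0$. Fix such a $\rho_0$ and put $Q(x)=x^TB^{-1}x$. Homogenizing gives the polynomial identity
$$\frac{\phi(\rho_0)}{\rho_0}\,Q(x)\;x^T\big(B+(\operatorname{tr}B)I\big)x+2\phi'(\rho_0)|x|^4=\frac{Q(x)^2}{\rho_0^2}.$$

If $\phi'(\rho_0)\ne0$, then $Q$ divides $|x|^4$. Both $Q$ and $|x|^2$ are irreducible over $\mathbb R$, so they are proportional and $B\propto I$.

If $\phi'(\rho_0)=0$, then $\rho_0\phi(\rho_0)(B+(\operatorname{tr}B)I)=B^{-1}$. So $b(b+\operatorname{tr}B)$ takes the same value at every eigenvalue $b$ of $B$. This expression is strictly increasing in $b>0$, so again $B\propto I$. $\square$

### B.3 Proof of Theorem 4

The case $d=1$ follows from Theorem 5. Let $d\ge2$. Here $A\xi=(\xi,\frac12x\odot\xi)$, and the estimator is regular with $\Omega=\mathbb R^d$.

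A potential $(\Phi_1,\Phi_2)$ satisfies $\partial_k\Phi_1=Me_k$ and $2\partial_k\Phi_2=x\odot\partial_k\Phi_1$. Hence
$$\partial_k(x\odot\Phi_1-2\Phi_2)=Be_k\odot\Phi_1.$$
Distributional derivatives commute, so $Be_k\odot Me_l=Be_l\odot Me_k$ almost everywhere.

View each side as a product of two linear forms. For $k\ne l$, the vectors $Be_k$ and $Be_l$ are linearly independent, so unique factorization gives $M=\phi(z)B$ for a scalar $\phi$. Commuting the derivatives of $\Phi_1$ gives $(\partial_l\phi)Be_k=(\partial_k\phi)Be_l$, so $\phi$ is constant. Then
$$\tau=\phi\,\Big(\operatorname{tr}B+\tfrac18\big(|x|^2\operatorname{tr}B+x^TBx\big)\Big),$$
which cannot equal one almost everywhere. Theorem 1(b) gives $\kappa<1$. $\square$

## Appendix C. Admissibility for Univariate Distributions

**Proof of Theorem 5.** By Lemma 2, a 1-competitor has the form $a'h^{(k)}(z')$. Put $\eta=\mathbb E[a';z'\in\cdot\,]-\mathbb E[a;z\in\cdot\,]$. Unbiasedness says that the $k$-th derivative of $\eta$ vanishes, so $\eta$ has a polynomial density.

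By the Cauchy–Schwarz inequality, (4) and (1), we have $\int(1+|z|)^{-1}d|\eta|<\infty$. Hence $\eta=0$, and Lemma 3 applies. $\square$

## Appendix D. Admissibility for Gaussian Variance-mean Mixtures

### D.1 Proof of Theorem 6 and Corollary 6.1

The estimator is regular with $A=WI$. The potential $\Phi=z$ has $M=I/W\succ0$ and integrable trace $d\cdot W$, so Theorem 1(c) applies.

A potential is a locally Lipschitz field with symmetric positive semidefinite Jacobian. It is therefore the gradient of a convex function $\psi$, and its trace is $\tau=W\Delta\psi$. Conversely, let $\psi$ be convex with $\Delta\psi=1/W$. Its Hessian is a positive semidefinite measure with locally bounded trace density, so $\nabla\psi$ is locally Lipschitz and is a potential. Theorem 1 now gives the criterion, and gives $c:=\kappa(W\nabla)<1$ when the criterion fails.

We have $c>0$, since the positive integrable function $Wq$ is not constant. By Theorem 1(a), there is a field $C$ with $\mathbb E\|C\|^2=c$ and $\mathbb E[CW\nabla g]=\mathbb E[W\nabla g]$ for all $g\in\mathcal D$. Apply this to each $g=\partial_jh$ and symmetrize:
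$$\mathbb E\big[\tfrac12W(C\nabla^2h+\nabla^2h\,C^T)\big]=\mathbb E[W\nabla^2h].$$
The map $H\mapsto\frac12(CH+HC^T)$ has operator norm at most $\|C\|$. Lemma 1 gives $\kappa(\frac12W\nabla^2)\le c$.

For the corollary, if $W=W_0(a\cdot z)$ with $|a|=1$, take $\psi=\psi_0(a\cdot z)$ with $\psi_0''=1/W_0$. If $\psi$ is any convex solution, the divergence theorem gives
$$m(r)=\int_{S^{d-1}}\partial_r\psi(\mu+r\theta)\,d\theta,$$
which is nondecreasing in $r$. $\square$

### D.2 Examples 6.1–6.3

Put $\rho=(z-\mu)^T\Sigma^{-1}(z-\mu)$. All densities and weights below are positive and continuous.

**Skew and exponentially modified Gaussian.** Here $v=1$, so Theorem 2 covers Price's estimator. The posterior density of $w$ is proportional to
$$q(w)\exp\big(u(w)\,\alpha^T\Sigma^{-1}(z-\mu)-\tfrac12u(w)^2\alpha^T\Sigma^{-1}\alpha\big).$$
So $U$ depends on only one linear function of $z$. Also $\mathbb EU^2\le\mathbb E\,u(w)^2<\infty$. Corollary 6.1 applies.

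**Student's t.** Lin et al. (2019, Appendix C) compute $V=(\nu+\rho)/(\nu+d-2)$. For $\nu>2$, we have $\mathbb EV<\infty$, and (1) holds. Theorem 5 covers $d=1$. For $d\ge2$, we have $0<m(r)=O(r^{-1}\log r)$ as $r\to\infty$, so $m$ is not nondecreasing.

**Normal inverse Gaussian.** Here $u(w)=v(w)=w$, and $w$ is inverse Gaussian with mean one and shape $\beta$. Put $\omega^2=\alpha^T\Sigma^{-1}\alpha+\beta$ and $R^2=\rho+\beta$. The same reference gives
$$U=V=\frac R\omega\,\frac{\mathcal K_{(d-1)/2}(\omega R)}{\mathcal K_{(d+1)/2}(\omega R)},$$
where $\mathcal K$ is the modified Bessel function of the second kind. We have $\mathbb EV^2\le\mathbb Ew^2<\infty$, and Theorem 5 covers $d=1$.

Let $d\ge2$. The expansion $\mathcal K_n(t)=\sqrt{\pi/(2t)}\,e^{-t}\big(1+\frac{4n^2-1}{8t}+O(t^{-2})\big)$ gives
$$\frac1V=\frac\omega{\sqrt\rho}+\frac d{2\rho}+O(\rho^{-3/2})\qquad(\rho\to\infty).$$
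The term $\omega/\sqrt\rho$ is locally integrable and homogeneous of degree $-1$ in $z-\mu$. It therefore contributes a constant $m_0$ to $m(r)$.

The integral of $1/V-\omega/\sqrt\rho$ over the ball of radius $r$ is eventually positive. It has order $r^{d-2}$ for $d\ge3$ and order $\log r$ for $d=2$. So $m(r)>m_0$ for large $r$, while $m(r)\to m_0$. Hence $m$ is not nondecreasing. $\square$

### D.3 Example 6.4

Since $q\propto(\nu+|z|^2)^{-(\nu+d)/2}$, direct differentiation gives
$$\nabla(Vq)=-zq=\operatorname{div}\Big(q\,\frac{|z|^2I-zz^T}{d-1}\Big).$$
The second equality is the classical integration by parts on spheres.

The first equality gives $\frac12\mathbb E[V\nabla^2h]=\frac12\mathbb E[z\odot\nabla h]=\nabla_\Sigma\mathbb Eh$ for $h\in\mathcal D$, even when $\nu\le2$. Together, the two equalities give
$$\mathbb E[V\nabla^2h]=\mathbb E[aV\,\Pi\nabla^2h],\qquad a=\frac{|z|^2}{(d-1)V}.$$
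Apply Lemma 1 with $C(H)=\frac a2(\Pi H+H\Pi)$, whose operator norm is $a$.

Under $q$, the variable $b=|z|^2/(\nu+|z|^2)$ has law $\mathrm{Beta}(d/2,\nu/2)$ and is independent of the direction of $z$. Also $a=b(\nu+d-2)/(d-1)$. Hence $\mathbb Ea^2$ is the constant $c$ in (3). Under the density $qa^2/c$, the direction remains uniform and $b$ has law $\mathrm{Beta}(d/2+2,\nu/2)$. The output $c\,a^{-2}C(\frac12V\nabla^2h)$ of Lemma 1 is the expression in (3). $\square$

## Appendix E. Admissibility for Continuous Exponential-family Mixtures

**Proof of Theorem 7.** By Lemma 2, a 1-competitor has the form $\sum_jf_j'\,\partial_jh(z')$, with $\mathbb E|f_j'|^2\le\mathbb E|f_j|^2$. The measures $\eta_j=\mathbb E[f_j';z'\in\cdot\,]-\mathbb E[f_j;z\in\cdot\,]$ are finite, and unbiasedness says that $\sum_j\partial_j\eta_j=0$.

We show by induction that $f_j'=f_j(z')$ and $\eta_j=0$. Suppose this holds for all indices below $j$. Test the last identity against $g(z_1,\dots,z_j)\chi_R(z)$ with $g\in C_c^\infty(\mathbb R^j)$, and let $R\to\infty$. The marginal of $\eta_j$ on the first $j$ coordinates then has zero derivative in $z_j$. Being finite, this marginal vanishes.

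For $j=1$, Lemma 3 gives $f_1'=f_1(z')$ and shows that $z'$ has the law of $z$.

For $j>1$, the vanishing marginal gives $\mathbb E\langle f_j',f_j(z')\rangle=\mathbb E|f_j|^2$. Therefore
$$\mathbb E|f_j'-f_j(z')|^2=\mathbb E|f_j'|^2-\mathbb E|f_j|^2\le0.$$
In both cases $f_j'=f_j(z')$ almost surely and $\eta_j=0$, which completes the induction. $\square$
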